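# ON THE FAILURE OF COORDINATE SEARCH WITH EXPANSIONS FOR ALMOST EVERY SCALING FACTOR IN AN INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory for pattern search assumes that the factor $\tau$ used to rescale the step length is rational. We show that this assumption cannot be traded for a random choice of the data. We consider coordinate search with simple decrease, where the step length is divided by $\tau$ after each failure and multiplied by a positive integer power of $\tau$ after each success. Given $n\ge 90$, a bounded set $X\subset\mathbf R^n$, and a compact interval $T\subset(1,\infty)$, we construct a single $C^\infty$ function with compact level sets that has the following property. For every starting point in $X$, every initial step length, every polling order, and every $\tau\in T$ that is neither rational nor a Liouville number, the step lengths stay bounded away from zero. For almost every starting point in $X$, so do the gradients. We also prove that on any continuous function with compact level sets, the step lengths can stay bounded away from zero only for a meager set of data. Thus some irrational factors must be excepted.

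**Key words.** unconstrained optimization, direct search methods, pattern search, coordinate search, simple decrease, counterexample, random initialization, Diophantine approximation

**AMS subject classifications.** 90C56, 65K05, 11J70

## 1. Introduction

We are concerned with pattern search methods for the problem

$$\min_{x\in\mathbf R^n} f(x),$$

where $f$ is smooth and has compact level sets. These methods use no derivatives, and any decrease in $f$ is enough for a step to be accepted. Torczon [11] proved that the step length parameter $\Delta_k$ and the iterates $x_k$ nevertheless satisfy

$$\liminf_{k\to\infty}\Delta_k=0,\qquad \liminf_{k\to\infty}\|\nabla f(x_k)\|=0. \tag{1}$$

Her proof confines the iterates to a lattice. For this, $\Delta_k$ must be rescaled by integer powers of a *rational* number $\tau>1$. Later lattice-based analyses keep this requirement [2, 6, 7].

Audet [1] showed by example that rationality cannot simply be deleted. A counterexample fitted to one run, however, says little about other runs. Since the rationals are dense, one might expect (1) to hold for almost every $\tau$. At the least, one might expect that a fixed function cannot defeat the method when $x_0$, $\Delta_0$, and $\tau$ are all drawn at random afterwards.

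This paper shows that both expectations are wrong, already for coordinate search with expansions. For $n\ge90$, a bounded set $X$, and a compact interval $T\subset(1,\infty)$, we construct one $C^\infty$ function on which both conclusions in (1) fail for almost every $(x_0,\Delta_0,\tau)\in X\times(0,\infty)\times T$. On the same function, (1) holds whenever $\tau$ is rational. To our knowledge, no earlier example exhibits failure of (1) for a set of such data of positive measure.

The difficulty is that $f$ depends only on $x$. It must keep a run descending forever in a bounded region, with long steps whose lengths are not known when $f$ is defined. Our function makes the method measure its own step lengths and store the result in some coordinates of the iterate. The stored values allow more accurate steering, which makes room to store a more accurate measurement, and so on.

In §2 we specify the method. In §3 we prove the nonconvergence theorem and show that it cannot be extended to all irrational $\tau$. In §4 we compare the construction with earlier work, and §5 contains closing remarks. The most technical proof is postponed to §6.

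**Notation.** We write $e_i$ for the unit coordinate vectors, $\|\cdot\|$ for the Euclidean norm, and $B_\eta$ for the cube $[-\eta,\eta]^d$ of the appropriate dimension. Diameters and neighborhoods are taken in the maximum norm. Throughout, $T=[\tau_-,\tau_+]\subset(1,\infty)$.

A number $\tau$ is *Diophantine* if there are $c,d>0$ with $|q\tau-p|\ge cq^{-d}$ for all integers $p$ and $q\ge1$. The other real numbers are the rationals and the Liouville numbers. They form a set of Hausdorff dimension zero, which contains no algebraic irrational [10, Chapter 2].

## 2. The Coordinate Search Method

A *move* of length $\ell$ replaces a point $x$ by $x\pm\ell e_i$ for some $i$. It is *improving* if it strictly decreases $f$. Fix a finite nonempty set $W$ of positive integers.

**Algorithm 1. Coordinate Search with Expansions.**

Let $x_0\in\mathbf R^n$, $\Delta_0>0$, and $\tau>1$ be given. For $k=0,1,\dots$:

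- a) If no move of length $\Delta_k$ from $x_k$ is improving, the iteration is *unsuccessful*. Set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/\tau$.
- b) Otherwise the iteration is *successful*. Obtain $x_{k+1}$ from $x_k$ by one or more successive improving moves of length $\Delta_k$ in distinct coordinates. Set $\Delta_{k+1}=\tau^w\Delta_k$ for some $w\in W$.

A *run* is any sequence that obeys these rules, however the choices in b) are made. The algorithm therefore covers opportunistic polling in any order, complete polling, and the coordinate sweep of [11, Algorithm 3]. All step lengths of a run belong to

$$G=\{\Delta_0\tau^j:j\in\mathbf Z\}.$$

For rational $\tau$, Algorithm 1 is a generalized pattern search method in the sense of [11]. Its basis matrix is the identity, and its generating matrix has the columns $\{-1,0,1\}^n$. Theorems 3.3 and 3.5 of [11] then state that every run satisfies the first conclusion in (1) if $\{x:f(x)\le f(x_0)\}$ is compact, and the second if $f$ is also continuously differentiable.

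## 3. The Nonconvergence Theory

In §3.1 we collect the arithmetic facts that take the place of the lattice. In §3.2 we describe a geometric object that a smooth function can force the method to follow. The main theorem is proved in §3.3, and its limits are examined in §3.4.

### 3.1. The Arithmetic of the Step Lengths

Let $N\ge2$ be an integer. Call an integer $i\ge1$ *$N$-good* for $\tau$ if there are coprime integers $p,q$ with

$$N\le q\le N^3,\qquad |q\tau^{-i}-p|\le 1/N.$$

**LEMMA 3.1.** *Let $i$ be $N$-good for $\tau$, and put $\omega=\tau^{-i}$.*

*(a) If $j,j'$ are integers, not both zero, and $0\le j\le N/2$, then $|j\omega-j'|\ge 1/(2N^3)$.*

*(b) Every real number is within $2/N$ of $j\omega-j'$ for some integers $j,j'$ with $0\le j<N^3$.*

*Proof.* We have $|j\omega-jp/q|\le j/(qN)$. Part (a) is clear for $j=0$. For $1\le j\le N/2$, the number $jp/q$ is not an integer, so $|j\omega-j'|\ge 1/q-1/(2q)$. For (b), the numbers $jp/q-j'$ with $0\le j<q$ exhaust the multiples of $1/q$. □

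Let $i_N(\tau)$ denote the least $N$-good integer.

**LEMMA 3.2.** *Let $N\ge\max\{2,\tau_+\}$.*

*(a) For every $\tau\in T$, the number $i_N(\tau)$ exists and $\tau^{i_N(\tau)}<\tau N$.*

*(b) If $\tau\in T$ is Diophantine, then $i_N(\tau)$ is bounded independently of $N$.*

*(c) The set of $\tau\in T$ with $i_N(\tau)>1$ has measure at most $4\tau_+^2/N^2$.*

*Proof.* For (a), take the least $i$ with $\tau^i\ge N$, and use $p=1$ and $q=\lceil\tau^i\rceil$.

Now put $\alpha=1/\tau$. Dirichlet's theorem gives coprime $p,q$ with $1\le q\le N^3$ and $|q\alpha-p|<N^{-3}$. Necessarily $0\le p\le q$. If $q\ge N$, then $i_N(\tau)=1$.

For (b), suppose that $q<N$. Since $\alpha$ is also Diophantine, $q\ge(cN^3)^{1/d}$ with constants depending only on $\tau$. For large $N$, the least $i$ with $q^i\ge N$ is therefore at most $d+1$. Moreover $q^i<N^2$, and

$$|q^i\alpha^i-p^i|\le iq^{i-1}|q\alpha-p|\le iN^{-2}\le 1/N.$$

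So this $i$ is $N$-good.

For (c), if $i_N(\tau)>1$, then $\alpha$ is within $1/(qN^3)$ of a fraction $p/q$ with $0\le p\le q<N$. Such $\alpha$ form a set of measure at most $4/N^2$, and $|d\tau/d\alpha|\le\tau_+^2$. □

We shall use the abbreviation

$$s_t(\tau)=\max\{i_{2^t}(\tau),\,i_{2^{3t}}(\tau)\}. \tag{2}$$

### 3.2. Tracks

Two sets are *apart* if every point of one differs from every point of the other in at least two coordinates. No move, of any length, joins two such sets.

A *track* in $\mathbf R^d$ is a directed acyclic graph whose vertices are partitioned into finite *stages* $V_0,V_1,\dots$. A vertex with no successor in its own stage is a *station*. Each edge either stays within a stage or leads from a station to the next stage. Each vertex $\nu$ carries a nonempty compact *core* $Q_\nu\subset\mathbf R^d$ and an open set $O_\nu\supset Q_\nu$, subject to the following conditions.

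**Hypotheses on Tracks.**

1. The closures $\overline O_\nu$ are pairwise disjoint, and their union is bounded.
2. If distinct vertices $\nu,\nu'$ are not joined by an edge, then $\overline O_\nu$ and $\overline O_{\nu'}$ are apart.
3. For each $\nu$ there is a $j$ such that $\overline O_\nu$ is apart from the closure of the union of the sets $O_{\nu'}$ in the stages after $V_j$.

**LEMMA 3.3.** *For every track there are a nonnegative $g\in C^\infty(\mathbf R^d)$ with compact level sets and numbers $\gamma_\nu$, strictly decreasing along edges, with the following properties.*

*(a) $g=\gamma_\nu$ on $Q_\nu$, and $g\ge\gamma_\nu$ on $O_\nu$.*

*(b) Let $y\in O_\nu$, with $y\in Q_\nu$ if $\nu$ is a station. A move from $y$ that decreases $g$ ends in $O_{\nu'}$, where $\nu'$ is $\nu$, a predecessor of $\nu$, or a successor of $\nu$.*

*Proof.* Choose weights $\kappa_\nu\in(0,1]$ that increase strictly along the edges within each stage and equal one at stations. Choose smooth functions $\chi_\nu$ with values in $[0,1]$, equal to one on $Q_\nu$ and supported in $O_\nu$.

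Let $K_j$ be the closure of the union of the sets $O_\nu$ in the stages after $V_j$. Let $Z_j$ be the union of the sets $\overline O_\nu$ for $\nu\in V_0\cup\dots\cup V_j$, together with all axis-parallel lines that meet $\overline O_\nu$ for some such $\nu$ other than a station of $V_j$. Then $K_j$ is compact and $Z_j$ is closed. The Hypotheses on Tracks show that they are disjoint.

Choose a smooth, compactly supported $\psi_j$ with values in $[0,1]$, equal to one on $K_j$ and to zero on $Z_j$. Set

$$g_j=1-\psi_j-\sum_{\nu\in V_j}\kappa_\nu\chi_\nu,\qquad g=\Phi+\sum_{j\ge0}c_jg_j .$$

Here $\Phi\ge0$ is smooth, vanishes on every $O_\nu$, and tends to infinity at infinity. The constants $c_j>0$ satisfy $c_j\|g_j\|_{C^j}\le2^{-j}$. Each $g_j$ takes values in $[0,1]$, and $g$ is smooth with compact level sets.

For $\nu\in V_j$ we have

$$g=c_j(1-\kappa_\nu\chi_\nu)+\sum_{i>j}c_i\quad\text{on }O_\nu .$$

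This gives (a), with values $\gamma_\nu$ that decrease strictly along edges.

For (b), let $j^*=j+1$ if $\nu$ is a station, and $j^*=j$ otherwise. Suppose that a move from $y$ ends at a point $y'$ outside the sets listed. By Hypothesis 2, $y'$ lies in no set $O_{\nu'}$ at all. It also lies in $Z_i$ for every $i\ge j^*$. Hence $g(y')\ge\sum_{i\ge j^*}c_i\ge g(y)$. □

The method must also have the right step lengths available. Fix $a\ge1$ and $\tau$, and let $G=\{a\tau^j:j\in\mathbf Z\}$. A *position* is a pair $(\nu,y)$ with $y\in O_\nu$. A *guide* is a set $\mathcal P$ of positions, together with a length $\ell_\nu\in G$ for each vertex that occurs in it, such that the following hold for every $(\nu,y)\in\mathcal P$.

**Hypotheses on Guides.**

1. Some move of length $\ell_\nu$ from $y$ ends in the core of a successor of $\nu$.
2. If a move from $y$ with length in $G$ ends at $y'\in O_{\nu'}$, where $\nu'$ is a successor of $\nu$, then its length is $\ell_\nu$. Moreover, $(\nu',y')\in\mathcal P$ and $\ell_{\nu'}\le\tau\ell_\nu$.
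3. If such a $y'$ is not in $Q_{\nu'}$, then $y\in Q_\nu$, the vertex $\nu'$ is not a station, its only predecessor is $\nu$, $\operatorname{diam}O_{\nu'}<1$, and $\ell_\nu=\ell_{\nu'}=a$.

The next result is the heart of the construction. It says that one track can serve a continuum of data. Put

$$\Omega=\{(a,a/\tau):1\le a\le\tau_++1,\ \tau\in T\}.$$

**PROPOSITION 3.4.** *Let $t_0$ be a sufficiently large multiple of $3$, and then let $\eta>0$ be sufficiently small. There are a point $\bar m\in\mathbf R^{81}$, a compact set $Q^\circ\supset\bar m+B_\eta$, and an open set $O^\circ\supset Q^\circ$ of diameter less than $1/\tau_+$, with the following property.*

*For every axis-parallel square $S$ of side $26\eta$ that meets $\Omega$, there is a track in $\mathbf R^{81}$ whose stage $V_0$ is a single station $\nu_0$, carrying $Q^\circ$ and $O^\circ$. Whenever $(a,a/\tau)\in S\cap\Omega$ and $y\in\bar m+B_\eta$, the position $(\nu_0,y)$ belongs to a guide all of whose lengths have the form $a\tau^{-i}$ with $0\le i\le\sup_{t\ge t_0}s_t(\tau)$.*

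The proof is given in §6.

### 3.3. The Main Result

We need one more elementary fact.

**LEMMA 3.5.** *There is no infinite real sequence $u_j$ such that $|u_j|$ is strictly decreasing while the numbers $|u_{j+1}-u_j|$ belong to $G$ and are bounded away from zero.*

*Proof.* The increments are at most $2|u_0|$, so they take finitely many values. Since $|u_j|$ converges and the increments are bounded away from zero, the signs of $u_j$ eventually alternate. From then on the increments equal $|u_j|+|u_{j+1}|$ and decrease strictly, a contradiction. □

**THEOREM 3.6.** *Let $n\ge90$, let $X\subset\mathbf R^n$ be bounded, let $T\subset(1,\infty)$ be a compact interval, and let $\mu>0$. There is an $f\in C^\infty(\mathbf R^n)$ with compact level sets such that every run of Algorithm 1 with $x_0\in X$, $\Delta_0>0$, and $\tau\in T$ has the following properties.*

*(i) If $\tau$ is Diophantine, then $\inf_k\Delta_k>0$.*

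*(ii) If, in addition, the last coordinate of $x_0$ avoids a countable set determined by $f$, $\Delta_0$, and $\tau$, then*

$$\inf_k\|\nabla f(x_k)\|>0 .$$

*(iii) If $\tau$ avoids a fixed set of measure less than $\mu$, then $\Delta_k\ge\min\{\Delta_0,1\}$ for all $k$.*

*Proof.* Choose $t_0$ as in Proposition 3.4. By Lemma 3.2(c) we may take it so large that, outside a set of measure less than $\mu$, we have $s_t(\tau)=1$ for all $t\ge t_0$. Choose $\eta$ as in the proposition, with $30\eta<(1-1/\tau_-)/\tau_+$.

Write $x=(y,z)$ with $y\in\mathbf R^8\times\mathbf R^{81}$ and $z\in\mathbf R^{n-89}$. A change of variables $x\mapsto\bar x+\lambda x$ carries runs to runs. Taking $0<\lambda\le1/\tau_+$ small, we may assume that $X\subset(0,\bar m,0)+B_\eta$.

*The track.* The first eight coordinates will send each run to a suitable track from Proposition 3.4. Tile the plane by closed squares of side $20\eta$. Color them with $c(S)\in\{1,2,3,4\}$ according to the parities of row and column, and keep the squares that meet $\Omega$. Let $S^+$ be the square of side $26\eta$ concentric with $S$. In $\mathbf R^8$ define

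$$\begin{aligned}
D_0&=B_\eta,\\
D_1&=\{ae_1:1\le a\le\tau_+\}+B_\eta,\\
D_2&=\{a(e_1+e_2):1\le a\le\tau_++1\}+B_\eta,\\
D_3&=\{a(e_1+e_2)+be_3:(a,b)\in\Omega\}+B_\eta,\\
D_S&=\{a(e_1+e_2)+b(e_3+e_{3+c(S)}):(a,b)\in S\cap\Omega\}+B_\eta,\\
D_S'&=\{a(e_1+e_2)+b(e_3+e_{3+c(S)}+e_8):(a,b)\in S^+\cap\Omega\}+B_\eta .
\end{aligned}$$

Write $D^\eta$ for the open $\eta$-neighborhood of a set $D$. Introduce vertices $0,1,2,3$, and $S$, with cores $D_\nu\times Q^\circ$, open sets $D_\nu^\eta\times O^\circ$, and edges $0\to1\to2\to3\to S$. For each $S$, take the track that Proposition 3.4 provides for $S^+$. Multiply its cores by $D_S'$ and its open sets by $(D_S')^\eta$, and join $S$ to its initial station. The new vertices are placed in stage $V_0$.

The result is a track. Indeed, on each of these sets, each of the first eight coordinates is either within $2\eta$ of zero or at least $1/\tau_+-2\eta$. The pattern of large coordinates gives the required separation, except in three cases.

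- Vertices belonging to different squares of the same color differ in coordinates $1$ and $2$, or in coordinates $3$ and $3+c(S)$.
- The vertex $S$ and a noninitial vertex of its track differ in coordinate $8$ and in one of the last $81$ coordinates.
- Two vertices of the same attached track are covered by Proposition 3.4.

The same comparisons give Hypothesis 3.

*The function.* Take $g$, $\gamma_\nu$, and $\chi_0$ from Lemma 3.3 and its proof, and put $\zeta=\gamma_0-\gamma_1>0$. Choose $L\ge\tau_+\sqrt n$ with $(L/2-1)(1-1/\tau_-)\ge1$. With $z^*=(0,\dots,0,L)$, define

$$f(y,z)=g(y)+\bigl(2-\chi_0(y)\bigr)h(z),\qquad h(z)=\frac{4\zeta}{L^2}\|z-z^*\|^2. \tag{3}$$

This function is smooth and has compact level sets. A move of $z$ is improving exactly when it decreases $h$. By Lemma 3.5, applied to each coordinate of $z-z^*$, a run contains only finitely many moves of $z$ longer than any given positive number.

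We shall use two observations repeatedly.

(A) *Suppose that a move of $y$ of length $\ell\in G$ is improving for as long as $y$ keeps its present value, and that the next iteration starts with a step length of at least $\ell$. Then $y$ eventually changes, and no iteration starts with a step length below $\ell$ until it does.*

To see this, note that the step length falls by one factor of $\tau$ at a time, and an iteration with step length $\ell$ is successful. If $y$ never changed, there would be infinitely many moves of $z$ of length at least $\ell$.

(B) *Suppose that the run has brought $y$ along an edge into $O_\nu$ by a move of length $\ell$. If $y\in Q_\nu$, then every improving move of $y$ ends in the open set of a successor of $\nu$. If $y\notin Q_\nu$, the same holds for moves of length at least $\ell$, provided that $\nu$ is not a station, $y$ came from the core of its only predecessor, and $\operatorname{diam}O_\nu<\ell$.*

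A move into $O_0$ is possible only for $\nu=1$. There the inequality $g(y)+h(z)<\gamma_0$ held on arrival and persists, so such a move is not improving. Any other move of $y$ is improving exactly when it decreases $g$, and Lemma 3.3(b) applies. A predecessor $\nu'$ is excluded because $g(y)<\gamma_{\nu'}$. The set $O_\nu$ itself is excluded by Lemma 3.3(a) or by its diameter.

*Leaving $Q_0$.* While $y\in Q_0$, an improving move of $y$ must decrease $g$. It therefore ends in $O_1$, and by (3) it requires $h(z)<\zeta$, that is, $\|z-z^*\|<L/2$. Until this inequality holds, every unsuccessful iteration satisfies $L/2\le\|z-z^*\|\le\sqrt n\,\Delta_k/2$, so that $\Delta_{k+1}\ge1$. Thus $\Delta_k\ge\min\{\Delta_0,1\}$ during this period. The period must end, since otherwise there would be infinitely many moves of $z$ of at least that length.

Suppose that it ends in iteration $k$. If an earlier iteration was unsuccessful, then $\Delta_k\ge1$. If none was, the distance covered by the last coordinate gives

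$$L/2-1\le\sum_{j\le k}\Delta_j\le\frac{\Delta_k}{1-1/\tau_-},$$

and again $\Delta_k\ge1$. From now on $h(z)<\zeta$, so the move along $e_1$ whose length lies in $G\cap[1,\tau)$ is improving. By (A), $y$ enters $O_1$ by a move along $e_1$ of some length $a\in G$, where $1\le a\le\tau_++3\eta$. Put $b=a/\tau$, so that $(a,b)\in\Omega$.

*Reaching a station.* We apply (A) and (B) four times. By the choice of $\eta$, no other element of $G$ is within $6\eta$ of $a$ or of $b$.

1. At vertex $1$, either $y\in Q_1$ or $a>\tau_+>\operatorname{diam}O_1$. The move $ae_2$ ends in $Q_2$. Every move into $O_2$ is along $e_2$ and has length within $6\eta$ of $a$. So the move $ae_2$ is made.
2. At vertex $2$, the move $be_3$ ends in $Q_3$. Every move into $O_3$ is along $e_3$ and has length less than $(a+3\eta)/\tau_-+3\eta<a$. The step length does not fall below $b$, so the move $be_3$ is made.
3. At vertex $3$, a move of length $b$ reaches $Q_S$ for any square $S$ containing $(a,b)$. A move with length in $G$ that enters any $O_S$ is $be_{3+c(S)}$, and it forces $(a,b)\in S^+$. Such a move is made.
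4. At vertex $S$, we have $\operatorname{diam}O_S<b$. The only move with length in $G$ into the successor is $be_8$. It is made, and it ends in the core of the initial station for $S^+$.

*Following the guide.* The last $81$ coordinates of $y$ have not yet changed. They therefore form the initial position of a guide from Proposition 3.4, and the next iteration starts with a step length of at least $\tau b=a$.

We now argue by induction. At each position, Hypothesis 1 on Guides and Lemma 3.3(a) supply an improving move of length $\ell_\nu$. By (A), $y$ moves. By (B) and Hypothesis 3, it moves into the open set of a successor $\nu'$. This leaves the first eight coordinates unchanged. By Hypothesis 2, the new position belongs to the guide, and the next iteration starts with a step length of at least $\tau\ell_\nu\ge\ell_{\nu'}$.

Consequently, if $s=\sup_{t\ge t_0}s_t(\tau)$ is finite, then

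$$\Delta_k\ge\min\{\Delta_0,\tau^{-s}\}\quad\text{for all }k. \tag{4}$$

Lemma 3.2(b) now gives (i). Taking $s=1$ in (4) and undoing the scaling by $\lambda\le1/\tau_+$ gives (iii).

Finally, under (i) the last coordinate moves only finitely often. Each of its values differs from the initial one by an element of the countable group $\Delta_0\mathbf Z[\tau,\tau^{-1}]$. If the initial value lies outside $L+\Delta_0\mathbf Z[\tau,\tau^{-1}]$, none of these finitely many values equals $L$. By (3), $|\partial f/\partial x_n|$ is then bounded away from zero along the run. This proves (ii). □

In particular, suppose that $(x_0,\Delta_0,\tau)$ is drawn from any distribution with a density on $X\times(0,\infty)\times T$. Then, with probability one, no accumulation point of the iterates is stationary.

### 3.4. The Exceptional Factors

Theorem 3.6(i) leaves out the Liouville numbers as well as the rationals. We show next that no choice of $f$ can cover all of them.

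**THEOREM 3.7.** *Let $n\ge1$, and let $f:\mathbf R^n\to\mathbf R$ be continuous with compact level sets. The triples $(x_0,\Delta_0,\tau)$ that admit a run of Algorithm 1 with $\inf_k\Delta_k>0$ form a meager subset of $\mathbf R^n\times(0,\infty)\times(1,\infty)$. If $f$ is continuously differentiable, then outside this set every run satisfies (1).*

*Proof.* Fix $\epsilon>0$ and an open box of triples. It suffices to find a nonempty open subset on which every run has $\Delta_k<\epsilon$ for some $k$.

For $u,v\in\mathbf Q^n$, the zero set of

$$(x,\Delta)\mapsto f(x+\Delta u)-f(x+\Delta v)$$

is closed, so its boundary is nowhere dense. By Baire's theorem, the box contains a triple $(x^*,\Delta^*,\tau^*)$ with $\tau^*$ rational and with $(x^*,\Delta^*)$ on none of these boundaries.

Every comparison in Algorithm 1 is between the values of $f$ at $x=x_0+\Delta_0P(\tau)$ and at $x+\ell e_i$. Here $P$ is a vector of Laurent polynomials with integer coefficients, and $\ell=\pm\Delta_0\tau^j$. We claim that the outcome of each such comparison is constant near $(x^*,\Delta^*,\tau^*)$.

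A strict inequality persists by continuity. An equality persists for $\tau=\tau^*$ and all $(x_0,\Delta_0)$ near $(x^*,\Delta^*)$, by our choice of that point. For $\tau=\tau^*$, the map $(x_0,\Delta_0)\mapsto(x,\ell)$ is a linear isomorphism. Hence $f(x)=f(x+\ell e_i)$ on a full neighborhood of the corresponding pair $(x,\ell)$. The equality therefore persists when $\tau$ varies too, which proves the claim.

The runs from $(x^*,\Delta^*,\tau^*)$ form a finitely branching tree. By [11, Theorem 3.3] and König's lemma, there is a $k_0$ such that each of them has $\Delta_k<\epsilon$ for some $k\le k_0$. Only finitely many comparisons are involved up to that iteration. By the claim, the same conclusion holds for all nearby triples.

For the last statement, $\inf_k\Delta_k=0$ yields unsuccessful iterations along which $\Delta_k\to0$. At such an iteration, each partial derivative of $f$ vanishes at some point within $\Delta_k$ of $x_k$. Since $\nabla f$ is uniformly continuous on bounded sets, $\nabla f(x_k)\to0$ along these iterations. □

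If $X$ and $T$ have interior points, then $X\times(0,\infty)\times(T\setminus\mathbf Q)$ is not meager. So "Diophantine" cannot be replaced by "irrational" in Theorem 3.6(i). For our function, (1) holds on a residual subset of $X\times(0,\infty)\times T$ and fails on a subset of full measure.

## 4. Parallels with Earlier Constructions

The closest earlier work is that of Audet [1]. His six examples use the freedom in the definition of pattern search to show that several parts of the theory are tight, including its rationality requirements. They have very small dimension, which ours does not. What Theorem 3.6 adds is the order of the choices. The function comes first, and the user then selects the starting point, the step length, the factor, and the polling order. The failure occurs even with complete polling, which satisfies the Strong Hypotheses on Exploratory Moves of [11].

Random initialization does remove some familiar pathologies. For example, gradient descent with a small fixed step avoids strict saddle points from almost every start [8]. Theorem 3.6 shows that the loss of the lattice is not a pathology of that kind. Huang and Zhang [4] study nonconvergence of direct search with random polling directions and sufficient decrease. Our mechanism is different, since the directions always form a positive spanning set and the step lengths stay large.

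Several ingredients have precedents. Paths that admit no shortcut by a change of one coordinate are the snake-in-the-box codes of Kautz [5]. Horn, Goldberg, and Deb [3] used long paths without shortcuts to delay local search on the Boolean cube. The idea of letting real coordinates serve as the memory of a computation appears in the work of Moore [9] on dynamical systems. The summation of cutoff functions in Lemma 3.3 is a standard device, and the contrast between measure and category is classical for Liouville numbers [10].

## 5. Conclusions

For coordinate search with expansions in dimension at least $90$, the guarantee (1) cannot be extended to any set of scaling factors of positive measure, or even of positive Hausdorff dimension. This remains true if the guarantee is asked only for almost every starting point and initial step length.

The result has limits. The function is artificial, and we have not tried to minimize the dimension. The contraction factor is $1/\tau$, and every success must enlarge the step. Some expansion is indispensable: without it each step length admits only finitely many successes, whatever $\tau$ may be. Finally, a linear change of variables transfers the theorem to any basis matrix fixed in advance. We do not know whether a basis drawn at random after $f$ is chosen restores convergence with probability one.

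## 6. Appendix

We now prove Proposition 3.4. The track consists of *rounds*, each leading from a station to stations of the next stage. A round has three parts.

- *Reading* locates the coordinates more precisely and records the findings in four flag coordinates.
- *Writing* transfers what has been learned about $a$ and $\tau$ to a new address.
- *Erasing* returns the flags to their initial values.

### 6.1. Trees Without Shortcuts

Consider a rooted tree in $\mathbf R^d$ whose edges are moves. Its *double* in $\mathbf R^{2d}$ is obtained by replacing each edge $u\to u'$ with the two edges $(u,u)\to(u',u)\to(u',u')$.

**LEMMA 6.1.** *Suppose that any two vertices of the tree differ by at least $\delta$ in some coordinate, and that edges leaving the same vertex use different coordinates. Then any two nonadjacent vertices of the double differ by at least $\delta$ in two coordinates.*

*Proof.* This is clear if both components differ. Two vertices with the same first component are adjacent. Two vertices with the same second component $u$ are adjacent, or else their first components are different children of $u$. Such children differ by at least $\delta$ in two coordinates. □

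Fix the constants

$$\varepsilon=\frac{1-1/\tau_-}{10\tau_+},\qquad C_0=16(\tau_++2),\qquad \rho=2^{-42/43}>\frac12 .$$

Choose an integer $K$ with $32C_0\rho^K\le\varepsilon$, and put $R=43+76K$.

To each binary word $\beta_0\beta_1\dots\beta_R$ associate a path from the origin of $\mathbf Z^2$. For $j=0,\dots,R$ in turn, the path makes $2^{R-j}$ unit moves, along $e_1$ if $\beta_j=0$ and along $e_2$ if $\beta_j=1$. Two such paths never meet after they part, because $2^{R-j}$ exceeds the number of all later moves. Their union is therefore a tree.

We call its double in $\mathbf Z^4$ the *flag tree*. Lemma 6.1 applies to it with $\delta=1$. A child of a branching vertex of the flag tree has exactly one child.

### 6.2. The Stations

Rounds are indexed by $t\ge t_0$. In round $t$ we write

$$M=2^t,\qquad r_t=C_0M^{-3},\qquad \delta=\frac1{2\tau_+M^3}.$$

The letter $C$ denotes constants that depend only on $T$. We take $t_0$ large enough for all inequalities below that hold for large $t$. We then take $\eta$ so small that

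$$54\eta\le2^{-14t_0},\qquad \eta+26\eta\,2^{R+1}\le\varepsilon. \tag{5}$$

The $81$ coordinates consist of four *flags*, one *sensor*, and two *banks*, numbered $0$ and $1$. Each bank has $16$ *address* coordinates and $22$ *clock* coordinates. The $77$ coordinates other than the flags are called *fine*. In round $t$, bank $t\bmod2$ is *active* and the other bank is *passive*. All cores will be boxes.

**Addresses.** Stations are labeled $(t,w)$, where $w$ is a binary word of length $43(t-t_0)$. For each $t\ge t_0-1$, choose $H_t\ge M^3/(Ct^2)$ points spaced $5r_t$ apart in the interval $[1/(2t+1),1/(2t)]$. Number them modulo $H_t$, and consider the $16$-tuples of these points whose numbers sum to zero. There are $H_t^{15}\ge M^{43}$ such tuples, and any two differ in two places.

Assign distinct tuples $A(t,w)$ to the stations of index $t$. The *cell* of $A(t,w)$ is the cube $A(t,w)+B_{2r_t}$. Distinct cells are apart. Furthermore, a cell of index $t$ is separated in every coordinate from all cells of larger index, by a positive gap that depends only on $t$.

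**Records.** A *parameter* is a triple $(\sigma,a,\tau)$ with $(a,a/\tau)\in\Omega$. Here $\sigma$ stands for the initial value of the sensor. Its three *marks*, indexed modulo $3$, are

$$\xi_0=\sigma,\qquad \xi_1=\sigma+a,\qquad \xi_2=\sigma+a+a/\tau .$$

Each station has a *record* of three nondegenerate closed intervals $J_0,J_1,J_2$, also indexed modulo $3$. A parameter is *consistent* with the station if $\xi_i\in J_i$ for each $i$.

At the initial station, $J_0=[-\eta,\eta]$. We choose $J_1$ and $J_2$, of length at most $54\eta$, so that every parameter with $|\sigma|\le\eta$ and $(a,a/\tau)\in S$ is consistent. Round $t$ will shrink $J_t$ by the factor $\rho^{43}=2^{-42}$ and leave the other two intervals alone. Hence all three intervals at a station of index $t$ have length at most $2^{28}M^{-14}$.

The marks determine $a$ and $\tau$ in a Lipschitz manner, and $i\tau_-^{-i}$ is bounded. So any two consistent parameters satisfy

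$$|a\tau^{-i}-\hat a\hat\tau^{-i}|\le CM^{-14}\quad\text{for all }i\ge0. \tag{6}$$

**Cores.** Let $a^*$ be the first coordinate of a fixed point of $S\cap\Omega$. We say that a box has *flags at $v$*, for a vertex $v$ of the flag tree, if its flag part is $a^*v+B_\varepsilon$. Let $(t-1,w^-)$ be the station that precedes $(t,w)$, so that $w^-$ is $w$ without its last $43$ letters. The core of $(t,w)$ is the following product.

| Coordinates | Set |
|---|---|
| flags | $B_\varepsilon$ |
| sensor | $J_t$ |
| active address | $A(t,w)+B_{r_t}$ |
| active clock | $B_{r_t}$ |
| passive address | $A(t-1,w^-)+B_{r_{t-1}}$ |
| passive clock | $E(t-1,w^-)+B_{2r_{t-1}}$ |

The vector $E$ is defined in §6.3. For the initial station, use any address of index $t_0-1$ in the passive bank, and take $E=0$. This core is $Q^\circ$, its center is $\bar m$, and its open $2^{-14t_0}$-neighborhood is $O^\circ$. None of these depends on $S$.

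### 6.3. The Rounds

A station with no consistent parameter is given no successors. For any other station $(t,w)$, choose a consistent parameter $(\hat\sigma,\hat a,\hat\tau)$ that minimizes $s_t(\hat\tau)$, and let $s$ be the minimum. A *nominal move of exponent $i$* has length $\hat a\hat\tau^{-i}$. We use only the exponents $0,\dots,s$. By Lemma 3.2(a), we have $s\le Ct$, and all nominal lengths are at least $2\delta$.

**Reading.** Use the branch of the flag tree with $\beta_0=t\bmod2$. Assign the next $43$ letters to the sensor, and then $K$ letters to each of the $76$ bank coordinates. Start from the intervals of the station. Each of these letters replaces the current interval of its coordinate by the left portion (letter $0$) or the right portion (letter $1$) of relative length $\rho$.

For each nonzero vertex $v$ of the branch, create a box with flags at $v$ and with the intervals given by the letters begun so far. There is one modification. At the first vertex of each of the letters $\beta_1,\dots,\beta_R$, use the closed left or right *half* in place of the portion of relative length $\rho$. We call these the *decision boxes*. Edges follow the tree away from the station and have exponent $0$.

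At a leaf, every fine interval has length at most $\varepsilon M^{-3}$. Appending the $43$ sensor letters of the leaf to $w$ gives a word $w'$. The record of $(t+1,w')$ is that of $(t,w)$, with $J_t$ replaced by the sensor interval of the leaf.

**The clock.** Let $\omega=\hat\tau^{-i}$ with $i=i_M(\hat\tau)$. Define $\pi_0=0$, and

$$\pi_{j+1}=\begin{cases}\pi_j+\omega,&\pi_j<1,\\ \pi_j-1,&\pi_j\ge1.\end{cases}$$

These numbers lie in $[0,2)$. By Lemma 3.1(a), the numbers $\hat a\pi_j$ with $0\le j<M/2$ are at least $\delta$ apart.

Traverse the grid $\{0,\dots,M/2-1\}^{10}$ by a Hamiltonian path from the origin, and omit the last point, so that an odd number of points remain. Replacing each entry $j$ by $\hat a\pi_j$ gives a path of nominal moves in $\mathbf R^{10}$.

A *ramp* is a sequence of nominal moves with exponents $s,s-1,\dots,0$. At each grid point of the path, insert two ramps in an eleventh coordinate, both in the same direction. The direction is positive at the first grid point and alternates thereafter. The resulting path in $\mathbf R^{11}$ is bounded independently of $t$, and its vertices differ pairwise by at least $\delta$ in some coordinate.

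The *clock path* is its double in $\mathbf R^{22}$, and $E(t,w)$ is its endpoint. Since the number of grid points is odd, two coordinates of $E(t,w)$ are at least $2$. The vertex between the two ramps at a grid point is called a *slot*. There are $(M/2)^{10}-1$ slots, no two of them adjacent.

**Writing.** Fix a leaf, and start at the center of its box. The target of the passive bank is $A(t+1,w')$ in the address coordinates and zero in the clock coordinates.

Apply Lemma 3.1(b) with $N=M^3$. Each passive coordinate can be brought within $2\hat aM^{-3}$ of its target by at most $2M^9+C$ nominal moves, of exponents $0$ and $i_{M^3}(\hat\tau)$. While moves of both signs remain, take a negative one if the coordinate is above its starting value, and a positive one otherwise. This keeps the coordinate bounded independently of $t$. Add the one or two nominal sensor moves, of exponents $0$ or $1$, that correspond to passing from $\xi_t$ to $\xi_{t+1}$.

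For large $t$, these moves are fewer than the slots. Run the active clock along the whole clock path, and insert these moves in order, at most one in each slot. We call the result the *writing path*. It has two properties.

- The exponent falls by at most one from each move to the next. This holds within ramps, and every other move lies between a move of exponent $0$ and one of exponent $s$. The last exponent is $0$.
- Nonconsecutive vertices differ by at least $\delta$ in two coordinates. If their clock vertices are distinct and nonadjacent, this is Lemma 6.1. Otherwise they differ by exactly one clock move and one inserted move.

At each vertex after the first, center a translate of the leaf box, with its fine intervals enlarged by $\varepsilon M^{-3}$ at both ends. Edges follow the path.

**Erasing.** For each $w'$, consider the proper ancestors $v$ of the leaves that produce $w'$. If $v$ is the parent of a leaf, create a copy of the last writing box of that leaf, with flags at $v$. For every other such $v$, create a copy of the core of station $(t+1,w')$, with flags at $v$. For $v=0$ this copy is the station itself. Edges of exponent $0$ lead from the last writing boxes toward the root.

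**The open sets.** Choose a positive margin for the round that is at most $M^{-14}$ and less than $\rho-\frac12$ times the length of every interval split in the round. For each box created, including the final stations, let $O_\nu$ be its open neighborhood with this margin. The flag intervals of $O_\nu$ then have length less than $4\varepsilon$. On a writing path, the fine intervals have length less than

$$4\varepsilon M^{-3}<(1-1/\tau_-)\,\delta. \tag{7}$$

Stage $V_{t-t_0+1}$ consists of all boxes created in the rounds of index $t$.

### 6.4. The Separation Conditions

**LEMMA 6.2.** *The construction satisfies the Hypotheses on Tracks.*

*Proof.* All the sets lie in a fixed bounded region. Consider two distinct boxes, with flags at $v$ and $v'$. In this proof, statements about boxes refer to the closures of their open sets.

If $v\ne v'$, the boxes are separated in a flag coordinate. If moreover $v$ and $v'$ are nonadjacent, they are separated in two flag coordinates by a fixed gap. We may therefore assume that $v$ and $v'$ are equal or adjacent.

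A station lies in an address cell in each bank. Two different stations lie in different cells of the bank that is active at the later one, or at both if their indices agree. So they are apart.

Now let the first box be a nonstation box of the round $(t,w)$. Its active address lies in the cell of $A(t,w)$. The second box is a station or, because the letter $\beta_0$ records parity, belongs to a round with the same active bank. In either case it lies in some cell of that bank. If the cells differ, the boxes are apart.

These comparisons already give Hypothesis 3. The gaps between a fixed box and all boxes of sufficiently late rounds are bounded below, either in two flag coordinates or in all address coordinates of one bank.

If the cells agree, then both boxes belong to the round $(t,w)$. Here we count its initial station as a reading box and its final stations as erasing boxes. There are six cases.

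1. *Two reading boxes.* There is one box for each flag vertex, and adjacent ones are joined by an edge.
2. *Two erasing boxes.* For the same $w'$, the argument is as in case 1. For different words $w'$, their passive addresses lie in different cells.
3. *A reading box and an erasing box.* Their active clocks are within $3r_t$ of $0$ and of $E(t,w)$, respectively. So they are apart.
4. *Two writing boxes.* Leaves are never adjacent, so both lie on the same writing path. By (7) they are disjoint, and they are apart unless they are consecutive.
5. *A writing box and a nonleaf reading box.* The reading box is at the parent of the leaf, and its fine part is contained in that of the first writing box. It is joined to that box. It is separated from each other writing box in a flag coordinate and, by case 4, in a fine coordinate.
6. *A writing box and an erasing box.* The erasing box is at the parent of the leaf, and it has the fine part of the last writing box. The argument of case 5 applies.

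This proves Hypotheses 1 and 2. □

### 6.5. The Guides

*Proof.* (Proposition 3.4.) Let $(a,a/\tau)\in S\cap\Omega$ and $y\in\bar m+B_\eta$, and let $\sigma$ be the sensor coordinate of $y$. All edges leaving a vertex $\nu$ have the same exponent $i$. Put $\ell_\nu=a\tau^{-i}$. The *true move* along an edge has the direction of that edge and the length $\ell_\nu$. Let $\mathcal P$ consist of the positions that can be reached from $(\nu_0,y)$ by true moves, each ending in the open set of the corresponding successor.

At a box with flags at $v$, the flags equal their initial value plus $av$. By (5), they always lie in the flag part of the core.

We show by induction that at every station reached, the point lies in the core, the sensor equals $\xi_t$, and $(\sigma,a,\tau)$ is consistent. This holds at the initial station. Suppose that it holds at $(t,w)$. Then a round was constructed there, and its exponents are at most

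$$s=s_t(\hat\tau)\le s_t(\tau). \tag{8}$$

*Reading.* The fine coordinates do not change. At a branching vertex, the coordinate being read lies in one of the two halves of its interval. So at least one true move ends in the core of a decision box. A true move may also end in the open set of a decision box without reaching its core. By the choice of margin, the coordinate then still lies in the corresponding portion of relative length $\rho$. The next true move therefore ends in a core. It follows that the point arrives in the core of a leaf box, and that the parameter is consistent with $(t+1,w')$.

*Writing.* The path has at most $CtM^{10}$ moves. By (6), the true and nominal displacements never differ by more than

$$CtM^{-4}\le\varepsilon M^{-3}.$$

So every true move ends in a core. At the end of the path:

- the sensor equals $\xi_{t+1}$, which lies in $J_{t+1}$;
- the active address is unchanged;
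- the active clock is within $r_t+\varepsilon M^{-3}\le2r_t$ of $E(t,w)$;
- each passive coordinate is within $(2\hat a+2\varepsilon)M^{-3}\le r_{t+1}$ of its target.

*Erasing.* The fine coordinates now lie in the fine part of the last writing box and in that of station $(t+1,w')$. Every true erasing move thus ends in a core. This completes the induction.

The argument gives Hypothesis 1 on Guides. It also gives Hypothesis 3, because a true move can reach an open set without reaching its core only at a decision box.

For Hypothesis 2, note that $O_\nu$ and the open set $O_{\nu'}$ of a successor are separated in the coordinate of their edge. Any move between them therefore has the direction of that edge. Its length differs from $\ell_\nu$ by less than the width of $O_{\nu'}$ in that coordinate.

This width is less than $(1-1/\tau_-)\ell_\nu$. For a flag move this follows from $\ell_\nu=a\ge1$. For a writing move it follows from (7), since $\ell_\nu\ge\delta$ by (6). No other element of $G$ is that close to $\ell_\nu$, so a move with length in $G$ must be the true move. Finally, exponents fall by at most one along the track, so $\ell_{\nu'}\le\tau\ell_\nu$.

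Thus $\mathcal P$ is a guide, and (8) gives the stated bound on its lengths. □
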